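# Which Partially Observable Linear Systems Are ARX Systems?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Kalman predictor puts a partially observable linear dynamical system in autoregressive exogenous (ARX) form. Closed-loop learning guarantees for ARX systems then apply, provided that the innovations are martingale differences. We study when this happens, for i.i.d. process and measurement noise with an arbitrary joint law. If the predictor matrix is invertible and the noise has all exponential moments, it happens exactly when the noise is the independent sum of a Gaussian vector and a vector already in innovation form. The tail condition is sharp: every system admits further solutions with exponential tails. For sub-Gaussian noise at distance $d$ from the required Gaussianity, nonlinear prediction beats the Kalman predictor by at least $\exp(-K/d^2)$, and this rate is optimal. Whenever the martingale property fails in a stable system, a saturated linear controller makes closed-loop least squares inconsistent despite persistent excitation. Under an observability condition, the LQG controller is then also strictly suboptimal.

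## 1 Introduction

**Partially Observable Systems in ARX Form:** Consider the partially observable linear dynamical system (PO-LDS)

$$\xi_{t+1}=\bar A\xi_t+Bu_t+w_t,\qquad y_t=C\xi_t+z_t, \tag{1}$$

with state $\xi_t\in\mathbb R^n$, input $u_t\in\mathbb R^p$ and output $y_t\in\mathbb R^m$. Its Kalman predictor, with gain $F$ and $A=\bar A-FC$, rewrites it as

$$x_{t+1}=Ax_t+Bu_t+Fy_t,\qquad y_t=Cx_t+e_t. \tag{2}$$

Lale et al. (2021) give identification and regret guarantees for ARX systems (2) with conditionally sub-Gaussian $e_t$. They propose this class as a way to cover PO-LDS with non-Gaussian noise.

**The Martingale Property:** The rewriting (2) is valid for any noise law, but it only makes the innovations $e_t$ uncorrelated. Conditional sub-Gaussianity requires them to be martingale differences, and this property is what allows least squares to work under arbitrary feedback. We therefore ask: *for which laws of $(w_t,z_t)$ is (1) an ARX system in this sense?*

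**Linearity of Optimal Prediction:** The question asks for a converse to the theorem of Kalman (1960) that the linear predictor is the conditional mean under Gaussian noise. Known converses treat a single static measurement (Akyol et al., 2012), or time series with as many noise sources as outputs (Rosenblatt, 1995; Chen et al., 2017). System (1) has $n+m$ possibly dependent sources and only $m$ outputs. In this setting the answer turns out to depend on the tails of the noise.

*Table 1: Conditions for the best predictor to be linear. The theorems state the rank conditions.*

| Work | Model | Noise | Answer |
|---|---|---|---|
| Akyol et al. (2012) | Static | Independent signal and noise | Matching characteristic functions |
| Rosenblatt (1995) | Scalar autoregression | One source, all moments | Gaussian or minimum phase |
| **Theorem 1** | PO-LDS | Any joint law, light tails | Gaussian plus innovation form |
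| **Theorem 2** | PO-LDS | Exponential tails | Other solutions always exist |
| **Theorem 3** | PO-LDS | Independent $w_t,z_t$, finite variance | Gaussian |
| **Theorem 4** | PO-LDS | Any joint law, sub-Gaussian | Optimal quantitative version |

**Contributions:**

1. **Characterization:** We identify the light-tailed noise laws that give an ARX system, and show that the tail condition cannot be weakened. In particular, bounded nondegenerate noise never gives an ARX system unless $A$ is nilpotent.
2. **Approximate ARX systems:** We find the optimal rate at which near-optimality of the Kalman predictor forces near-Gaussianity.
3. **Identification and control:** We show that the martingale property is necessary for least squares to be consistent under all exciting controllers, and for linear control to be optimal.

These results determine the scope of the noise assumption of Lale et al. (2021). They do not contradict theorems proved under it.

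## 2 Preliminaries

We write $\|v\|_H^2=v^\top Hv$ and use $\dagger$ for the pseudoinverse. Gaussian vectors may be degenerate. A random vector $v$ is *light-tailed* if $\mathbb E\exp(r\|v\|)<\infty$ for every $r$. It is *$\kappa$-sub-Gaussian* if $\mathbb E\exp(\|v\|^2/\kappa^2)\le2$. Positive constants $c,K$ may change from line to line.

**Assumption 2.1.** The pair $(\bar A,C)$ is observable. The vectors $(w_t,z_t)$, $t\in\mathbb Z$, are i.i.d. and centered, with covariance $\Sigma$. The equations

$$P=\bar AP\bar A^\top+\Sigma_w-F\Sigma_eF^\top,\quad \Sigma_e=CPC^\top+\Sigma_z,\quad F=(\bar APC^\top+\Sigma_{wz})\Sigma_e^{-1}$$

have a solution $P\succeq0$ with $\Sigma_e\succ0$ and $A=\bar A-FC$ stable.

This assumption is in force throughout. Its last part is automatic if $\Sigma\succ0$ (Kailath et al., 2000). If $\Sigma_{wz}=0$ and $\Sigma_z\succ0$, then

$$A=\bar A(I+PC^\top\Sigma_z^{-1}C)^{-1}. \tag{3}$$

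In that case $A$ is invertible whenever $\bar A$ is, for example when $\bar A$ is a matrix exponential.

We start the predictor in steady state. Define

$$\eta_t=w_t-Fz_t,\qquad \delta_t=\sum_{k\ge0}A^k\eta_{t-1-k},$$

and take $x_0=0$ and $\xi_0=\delta_0$. For any inputs, $\xi_t-x_t=\delta_t$ and

$$\delta_{t+1}=A\delta_t+\eta_t,\qquad e_t=C\delta_t+z_t. \tag{4}$$

Thus $(e_t)_{t\in\mathbb Z}$ is stationary and does not depend on the controller. It is white with covariance $\Sigma_e$, and $\mathbb E[\delta_{t+1}e_t^\top]=0$.

**Definition (Prediction gap).** Let

$$\Delta_\ell=\mathbb E\big\|\mathbb E[e_t\mid e_{t-1},\dots,e_{t-\ell}]\big\|^2,\qquad \Delta=\lim_{\ell\to\infty}\Delta_\ell .$$

We say that (1) *is an ARX system* if $\Delta=0$.

The gap $\Delta$ is the mean square error that the best predictor saves over the Kalman predictor. The noise assumption of Lale et al. (2021) implies $\Delta=0$. Choosing other matrices in (2) cannot help: a conditional mean that is linear in past outputs must equal the Kalman prediction.

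## 3 ARX Representation of Partially Observable Systems

### 3.1 Light-Tailed Noise

There are two obvious ways to obtain an ARX system. The noise may be Gaussian, or it may be in innovation form, $w_t=Fz_t$. With light tails and invertible $A$, their independent sums are the only possibilities.

**Theorem 1.** *Let the noise be light-tailed. If $A$ is invertible, the following are equivalent.*

- *(a) System (1) is an ARX system.*
- *(b) $\Delta_{2n}=0$.*
- *(c) The innovations are i.i.d.*
- *(d) $(w_t,z_t)$ has the law of $g+(F\nu,\nu)$, where $g$ is Gaussian and $\nu\in\mathbb R^m$ is independent of $g$.*

*For arbitrary $A$, condition (b) implies that $A^n\eta_t$ is Gaussian.*

The proof is in Appendices A and B. We first show that the martingale property forces $A^n\delta_t$ to be independent of past innovations. Observability then implies that its moment generating function has Gaussian growth and no complex zeros.

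A bounded Gaussian vector is constant. Hence bounded noise with $\Sigma\succ0$ can give an ARX system only if $A^n=0$. The factor $A^n$ cannot be removed: if $\bar A=0$, any independent $w_t,z_t$ give i.i.d. innovations.

### 3.2 Noise with Heavier Tails

No single exponential moment can replace the hypothesis of Theorem 1.

**Theorem 2.** *Fix any observable $(\bar A,C)$, any $\Sigma\succ0$ and any $r<\infty$. There is a noise law with covariance $\Sigma$ and $\mathbb E\exp(r\|(w_t,z_t)\|)<\infty$ for which the innovations are i.i.d. and $\eta_t$ is not Gaussian. In particular, (d) fails.*

The construction, in Appendix B, combines Gaussian and Laplace laws. A simpler one is available in one dimension.

**Example 1.** Let $X$ be standard exponential. Let $(\eta_t,z_t)$ equal $(X,0)$ or $(0,2X)$ according to an independent fair coin, and then subtract the mean. Take $\bar A=2/3$, $C=1$ and $w_t=\eta_t+z_t/6$. Then $\Sigma=\operatorname{diag}(2/3,3)$, $P=1$, $F=1/6$ and $A=1/2$. The innovations are i.i.d. centered exponential variables.

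In this example $w_t$ and $z_t$ are uncorrelated but dependent. When they are independent, no tail condition is needed.

**Theorem 3.** *Let $w_t$ and $z_t$ be independent, with $\Sigma\succ0$. Let $\bar A$ be invertible and let $C$ have full row rank. Then (1) is an ARX system if and only if $w_t$ and $z_t$ are Gaussian.*

The proof is in Appendix B.

### 3.3 Approximate ARX Systems

Let $\tilde\eta$ be centered Gaussian with the covariance of $\eta_t$. Define

$$d=\sup_{\|v\|=1}\ \sup_{x\in\mathbb R}\ \big|\mathbb P(v^\top\eta_t\le x)-\mathbb P(v^\top\tilde\eta\le x)\big|.$$

**Theorem 4.** *Let $\Sigma\succ0$, let $A$ be invertible, and let the noise be $\kappa$-sub-Gaussian with $d>0$. Then*

$$\Delta\ge\Delta_{2n}\ge\exp(-K/d^2),$$

*where $K$ depends only on $(\bar A,C,\Sigma,\kappa)$.*

*Conversely, for the system and covariance of Example 1 and some fixed $\kappa$, there is a sequence of $\kappa$-sub-Gaussian noise laws with $0<d\to0$ and $\Delta\le\exp(-c/d^2)$.*

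The proof is in Appendix C. For the lower bound, we show that the zeros of the moment generating function of $\delta_t$ lie at distance at least of order $\sqrt{\log(1/\Delta_{2n})}$ from the origin. For the converse, we average copies of Example 1 and truncate.

## 4 System Identification

Let $\phi_t$ stack $u_{t-1},\dots,u_{t-h},y_{t-1},\dots,y_{t-h}$, and collect the Markov parameters in

$$\mathcal G=[CB,\dots,CA^{h-1}B,\ CF,\dots,CA^{h-1}F].$$

Then $y_t=\mathcal G\phi_t+e_t+CA^hx_{t-h}$. The estimator of Lale et al. (2021) is

$$\widehat{\mathcal G}_T=\Big(\sum_{t=h}^Ty_t\phi_t^\top\Big)V_T^{-1},\qquad V_T=\lambda_{\rm reg}I+\sum_{t=h}^T\phi_t\phi_t^\top .$$

Here $\lambda_{\rm reg}>0$ is fixed, and $h=\lceil c_h\log T\rceil$ with $c_h>0$ large enough that $\|A^h\|=O(1/T)$.

We collect data with a disturbance feedback controller followed by the saturation $\operatorname{sat}(x)=\max(-1,\min(1,x))$:

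$$g_t=\operatorname{sat}\Big(b+\sum_{i=0}^{\ell-1}M^{[i]}e_{t-i}\Big),\qquad u_t=(g_t-\mathbb Eg_t)\mathbf 1+\zeta_t. \tag{5}$$

The $M^{[i]}$ are row vectors, $\mathbf 1$ is the all-ones vector, and $u_t=\zeta_t$ for $t<\ell$. The dither $\zeta_t$ is i.i.d., centered, sub-Gaussian and independent of the noise, with covariance $\sigma_u^2I\succ0$. The controller computes $e_t$ from (2).

**Theorem 5.** *Let $\bar A$ be stable, let the noise be sub-Gaussian, and let $\Delta_\ell>0$. There are a controller (5) and $c>0$, neither depending on $T$, such that with probability tending to one*

$$\sigma_{\min}(V_T)\ge cT\qquad\text{and}\qquad\|\widehat{\mathcal G}_T-\mathcal G\|_F\ge c.$$

*If the saturation is removed, then $\|\widehat{\mathcal G}_T-\mathcal G\|_F=O_{\mathbb P}(\sqrt{h/T})$.*

The proof is in Appendix D. For invertible $A$, Theorems 1 and 5 give a dichotomy. If (d) holds, the innovations are i.i.d. sub-Gaussian, so the noise assumption of Lale et al. (2021) is met. If (d) fails, a saturated controller with $\ell=2n$ excites the system persistently and still makes their estimator inconsistent.

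## 5 Control with Convex Quadratic Cost

Let $\bar A$ be stable and let $c_t=y_t^\top Qy_t+u_t^\top Ru_t$, with $Q\succeq0$ and $R\succ0$. Let $\mathbf P$ be the stabilizing solution of

$$\mathbf P=C^\top QC+\bar A^\top\bar{\mathbf P}\bar A,\qquad \bar{\mathbf P}=\mathbf P-K_\star^\top HK_\star,$$

where $H=R+B^\top\mathbf PB$ and $K_\star=H^{-1}B^\top\mathbf P$. The LQG controller is $u_t^{\rm lin}=-K_\star(Ax_t+Fy_t)$. Its average cost $J_\star$ is the benchmark for quadratic costs in Lale et al. (2021).

Let $J_{\rm opt}$ be the least long-run average expected cost over causal, possibly randomized, output feedback policies with $\sup_t\mathbb E\|u_t\|^2<\infty$.

**Theorem 6.** *If $(A,K_\star)$ is observable, then*

$$c\Delta\le J_\star-J_{\rm opt}\le K\Delta,$$

*where $c,K$ depend only on $(\bar A,B,C,\Sigma,Q,R)$. The upper bound does not need this observability condition.*

The proof is in Appendix E. Under their hypotheses, Theorems 1 and 3 therefore also characterize when the LQG controller is optimal. When it is not, any adaptive algorithm whose average cost tends to $J_\star$ has linear regret against the best causal policy. For the laws of Theorem 2, the LQG controller is exactly optimal.

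## 6 Related Works

**Linear Prediction:** Optimality of the Kalman filter among linear estimators needs only second moments; see Uhlmann and Julier (2022) for a discussion. Our question concerns all estimators. Characterizing laws by linearity of regression is a classical subject (Kagan et al., 1973), and the static problem has many non-Gaussian solutions (Akyol et al., 2012).

The closest dynamic result is that of Rosenblatt (1995). Under moment and auxiliary conditions, a scalar autoregression has a linear best predictor only if it is Gaussian or minimum phase. Chen et al. (2017) use the martingale property to test the minimum phase condition in vector models, and Gouriéroux et al. (2020) study identifiability of such models with independent shocks. To our knowledge, neither the characterization for (1), nor the tail threshold, nor the quantitative rate has appeared before.

**Origins of the Techniques:** Deducing Gaussianity from a zero-free transform is the method of Cramér (1936). Theorem 4 has the same rate as Sapogov's stability estimate for Cramér's theorem (Linnik and Ostrovskii, 1977), and its last step is the standard one from that theory. The state error in Example 1 is the exponential autoregression of Gaver and Lewis (1980); see also Jacobs and Lewis (1977). The choice of saturation in Theorem 5 uses the half-space argument of Cybenko (1989).

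**System Identification and Control:** Direct closed-loop identification tolerates nonlinear feedback when the innovations are assumed independent (Forssell and Ljung, 1999). Recent work weakens the moment conditions on the ARX noise itself (Yang and Shin, 2026). Theorem 5 concerns the separate step from noise in (1) to noise in (2). The cost identity behind Theorem 6 is the classical separation principle (Georgiou and Lindquist, 2013). Our addition is to determine when its nonlinear term vanishes.

## References

- E. Akyol, K. Viswanatha, and K. Rose. On conditions for linearity of optimal estimation. *IEEE Trans. Inf. Theory*, 58, 2012.
- B. Chen, J. Choi, and J. C. Escanciano. Testing for fundamental vector moving average representations. *Quantitative Economics*, 8, 2017.
- H. Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. *Math. Z.*, 41, 1936.
- G. Cybenko. Approximation by superpositions of a sigmoidal function. *Math. Control Signals Systems*, 2, 1989.
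- W. Feller. *An Introduction to Probability Theory and Its Applications*, vol. II. Wiley, 1971.
- U. Forssell and L. Ljung. Closed-loop identification revisited. *Automatica*, 35, 1999.
- D. P. Gaver and P. A. W. Lewis. First-order autoregressive gamma sequences and point processes. *Adv. Appl. Probab.*, 12, 1980.
- T. T. Georgiou and A. Lindquist. The separation principle in stochastic control, redux. *IEEE Trans. Autom. Control*, 58, 2013.
- C. Gouriéroux, A. Monfort, and J.-P. Renne. Identification and estimation in non-fundamental structural VARMA models. *Rev. Econ. Stud.*, 87, 2020.
- P. A. Jacobs and P. A. W. Lewis. A mixed autoregressive-moving average exponential sequence and point process (EARMA 1,1). *Adv. Appl. Probab.*, 9, 1977.
- A. M. Kagan, Yu. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- T. Kailath, A. H. Sayed, and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.
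- R. E. Kalman. A new approach to linear filtering and prediction problems. *J. Basic Eng.*, 82, 1960.
- S. Lale, K. Azizzadenesheli, B. Hassibi, and A. Anandkumar. Finite-time system identification and adaptive control in autoregressive exogenous systems. *L4DC*, 2021.
- Yu. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. AMS, 1977.
- M. Rosenblatt. Prediction and non-Gaussian autoregressive stationary sequences. *Ann. Appl. Probab.*, 5:239–247, 1995.
- J. Uhlmann and S. Julier. Gaussianity and the Kalman filter: a simple yet complicated relationship. *Journal de Ciencia e Ingeniería*, 14:21–26, 2022.
- X. Yang and S. Shin. Learning linear systems under heavy-tailed noise: a non-asymptotic analysis from a single trajectory. arXiv:2610.00637, 2026.

# Appendix

Appendix A derives the transform identities used throughout. Appendix B proves Theorems 1–3. Appendices C, D and E prove Theorems 4, 5 and 6. Appendix F contains an analytic lemma and the classical results we quote.

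## A From Martingale Differences to Independence

For $\lambda\in\mathbb C^n$, $s\in\mathbb C^m$ and $\mathbf s=(s_0,\dots,s_{\ell-1})$, define

$$\chi(\lambda,s)=\mathbb E\exp(\lambda^\top\eta_t+s^\top z_t),\qquad Z_\ell(\lambda,\mathbf s)=\mathbb E\exp\Big(\lambda^\top\delta_t+\sum_{k<\ell}s_k^\top e_{t-1-k}\Big).$$

Write $\varphi=Z_0$ and $\gamma(s)=Z_1(0,s)$ for the transforms of $\delta_t$ and $e_t$. All these functions are $C^2$ on purely imaginary arguments. Since $\|\delta_t\|\le\sum_k\|A^k\|\,\|\eta_{t-1-k}\|$, Jensen's inequality shows that $\delta_t$ and $e_t$ inherit light tails, or sub-Gaussianity, from the noise. In those cases the transforms are entire.

Set

$$\lambda_0=\lambda,\qquad\lambda_{k+1}=A^\top\lambda_k+C^\top s_k,\qquad U_\ell=\prod_{k<\ell}\chi(\lambda_k,s_k).$$

Substituting (4) repeatedly, and using that $(\eta_t,z_t)$ is independent of the past, gives

$$Z_\ell=U_\ell\,\varphi(\lambda_\ell),\qquad Z_{\ell+1}=U_\ell\,Z_1(\lambda_\ell,s_\ell). \tag{6}$$

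We have $\lambda_n=(A^\top)^n\lambda+\mathcal L\mathbf s$, where $\mathcal L\mathbf s=\sum_{k<n}(A^\top)^{n-1-k}C^\top s_k$. Output injection preserves observability, so $(A,C)$ is observable and $\mathcal L$ is onto.

Define

$$W(\lambda,s)=Z_1(\lambda,s)-\varphi(\lambda)\gamma(s),\qquad D(\lambda,s)=\varphi(\lambda)\nabla_\lambda Z_1(\lambda,s)-Z_1(\lambda,s)\nabla\varphi(\lambda).$$

From (6) we obtain

$$Z_{\ell+1}-Z_\ell\,\gamma(s_\ell)=U_\ell\,W(\lambda_\ell,s_\ell), \tag{7}$$

$$Z_n\nabla_\lambda Z_{n+1}-Z_{n+1}\nabla_\lambda Z_n=U_n^2\,A^nD(\lambda_n,s_n). \tag{8}$$

In (8) the terms containing $\nabla_\lambda U_n$ cancel. By (7), if $W$ vanishes on imaginary arguments, then the innovations are i.i.d.

**Lemma 7.** *For $\ell\le n+1$,*

$$\|\nabla_\lambda Z_\ell(0,\mathbf s)\|^2\le K\Delta_{2n}\,Z_\ell(0,2\operatorname{Re}\mathbf s),$$

*where $K$ depends only on $(A,C)$. Here $\mathbf s$ is imaginary, or arbitrary if the noise is light-tailed.*

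*Proof.* Let $\mathcal H=\sigma(e_{t-1},\dots,e_{t-n-1})$ and $\bar\mu=\mathbb E[\delta_t\mid\mathcal H]$. For $0\le j<n$, (4) gives $\mathbb E[e_{t+j}\mid\mathcal H]=CA^j\bar\mu$. The variables generating $\mathcal H$ are among the $2n$ innovations preceding $e_{t+j}$, so $\mathbb E\|CA^j\bar\mu\|^2\le\Delta_{2n}$. Observability gives $\mathbb E\|\bar\mu\|^2\le K\Delta_{2n}$. Now apply Cauchy–Schwarz to

$$\nabla_\lambda Z_\ell(0,\mathbf s)=\mathbb E\Big[\bar\mu\exp\Big(\sum_{k<\ell}s_k^\top e_{t-1-k}\Big)\Big].\qquad\blacksquare$$

Let $\mathcal V=(A^\top)^n\mathbb C^n$. The ranges of the powers of $A^\top$ stabilize by the $n$th power, so $A^\top$ maps $\mathcal V$ bijectively onto itself.

**Lemma 8.** *Suppose $\Delta_{2n}=0$. For each $\ell$ and all sufficiently small imaginary $(\lambda,\mathbf s)$ with $\lambda\in\mathcal V$,*

$$Z_\ell(\lambda,\mathbf s)=\varphi(\lambda)\,Z_\ell(0,\mathbf s). \tag{9}$$

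*For light-tailed noise, (9) holds on all of $\mathcal V\times\mathbb C^{m\ell}$.*

*Proof.* By Lemma 7, the left side of (8) vanishes at $\lambda=0$. Since $U_n\ne0$ near the origin and $\mathcal L$ is onto, $A^nD=0$ near the origin.

We have $D=\varphi^2\nabla_\lambda(Z_1/\varphi)$. Hence $Z_1/\varphi$ is locally constant along directions in $\mathcal V$. By (6),

$$\frac{Z_\ell(\lambda,\mathbf s)}{\varphi(\lambda)}=\prod_{k<\ell}\frac{Z_1(\lambda_k,s_k)}{\varphi(\lambda_k)}.$$

Moving $\lambda$ within $\mathcal V$ moves each $\lambda_k$ by an element of $\mathcal V$, so the product does not change. This proves (9). The last claim follows by analytic continuation. $\blacksquare$

## B Details of the Characterization

### B.1 Proof of Theorem 1

Assume (b), with $A$ arbitrary. By (6) and (9), for all $\lambda\in\mathcal V$ and all $\mathbf s$,

$$U_n(\lambda,\mathbf s)\,\varphi\big((A^\top)^n\lambda+\mathcal L\mathbf s\big)=\varphi(\lambda)\,Z_n(0,\mathbf s). \tag{10}$$

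**Growth:** For real arguments all factors in (10) are positive. Moreover, $\log U_n$ is convex in $\mathbf s$, because $\log\chi$ is convex. Take logarithms in (10), and then the Hessian in $\mathbf s$ at $\mathbf s=0$:

$$\mathcal L^\top(\nabla^2\log\varphi)\big((A^\top)^n\lambda\big)\,\mathcal L\preceq I_n\otimes\Sigma_e .$$

Since $\mathcal L$ is onto, $\nabla^2\log\varphi$ is bounded on the real points of $\mathcal V$. As $\delta_t$ is centered, it follows that

$$|\varphi(\lambda)|\le\varphi(\operatorname{Re}\lambda)\le\exp(K\|\lambda\|^2),\qquad\lambda\in\mathcal V.$$

**Zeros:** Suppose $\varphi(\alpha)=0$ with $\alpha\in\mathcal V$. Choose $\lambda^*\in\mathcal V$ with $(A^\top)^n\lambda^*=\alpha$, and put $\mathbf s^*=\mathcal L^\dagger\alpha$. On the line

$$\lambda=(1-\tau)\lambda^*,\qquad\mathbf s=\tau\mathbf s^*,\qquad\tau\in\mathbb C, \tag{11}$$

the left side of (10) vanishes. Thus $\varphi((1-\tau)\lambda^*)\,Z_n(0,\tau\mathbf s^*)\equiv0$. Both factors are entire in $\tau$, so one of them vanishes identically. But the first equals one at $\tau=1$, and the second equals one at $\tau=0$. Hence $\varphi$ has no zero on $\mathcal V$.

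**Gaussianity:** It follows that $\log\varphi$ is entire on $\mathcal V$, with real part at most $K\|\lambda\|^2$. Carathéodory's inequality, applied on each complex line through the origin with radius tending to infinity, shows that $\log\varphi$ is a quadratic form on $\mathcal V$. By stationarity,

$$\varphi(\lambda)=\chi(\lambda,0)\,\varphi(A^\top\lambda). \tag{12}$$

So $\log\chi(\cdot,0)$ is also quadratic on $\mathcal V$. This says that $A^n\eta_t$ is Gaussian.

**(b) implies (d):** Now let $A$ be invertible, so that $\mathcal V=\mathbb C^n$. By (6) and (9) with $\ell=1$,

$$\chi(\lambda,s)=\gamma(s)\,\varphi(\lambda)/\varphi(A^\top\lambda+C^\top s).$$

On real arguments, $\log\chi$ is therefore a quadratic form plus a function of $s$ alone.

Put $\Lambda=\Sigma_{z\eta}\Sigma_\eta^\dagger$ and $\nu=z_t-\Lambda\eta_t$. The log transform of $(\eta_t,\nu)$ is $\log\chi(\lambda-\Lambda^\top s,s)$, which has the same form. Its mixed term is $\lambda^\top\mathbb E[\eta_t\nu^\top]s=0$. Hence $\eta_t$ and $\nu$ are independent, and

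$$(w_t,z_t)=(\eta_t+F\Lambda\eta_t,\ \Lambda\eta_t)+(F\nu,\nu).$$

**(d) implies (c):** Realize the noise with i.i.d. pairs $(g_t,\nu_t)$, which we may center. Then $\eta_t$ is a linear function of $g_t$. Thus $e_t=\tilde e_t+\nu_t$, where $(\tilde e_t)$ is a stationary Gaussian process independent of $(\nu_t)$. Both $(e_t)$ and $(\nu_t)$ are white, so $(\tilde e_t)$ is white and hence i.i.d.

Finally, (c) implies (a), and (a) implies (b). $\blacksquare$

### B.2 Proof of Theorem 2

The covariance $\Sigma$ determines $F$, $A$ and the covariance $\Sigma'\succ0$ of $(\eta_t,z_t)$. It suffices to construct $(\eta_t,z_t)$ with covariance $\Sigma'$ and set $w_t=\eta_t+Fz_t$.

**Construction:** Since $A$ is stable, there are $S\succ0$ and $\rho\in(0,1)$ with $ASA^\top\prec\rho S$. Put $\rho'=(1-\rho)/2$ and

$$\Xi_0=\begin{bmatrix}A\\C\end{bmatrix}S\begin{bmatrix}A\\C\end{bmatrix}^\top,\qquad \Xi=\operatorname{diag}(\rho S,\rho'kI)-\Xi_0 .$$

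By a Schur complement, $\Xi\succeq0$ for large $k$. Fix such a $k$. For small $\epsilon>0$, define

$$a(\lambda)=1-\epsilon\lambda^\top S\lambda,\qquad b(s)=1-\epsilon ks^\top s,\qquad \Sigma_0=\Sigma'-2\epsilon\big(\operatorname{diag}(S,kI)-\Xi_0\big)\succ0.$$

With $\theta=(\lambda,s)$ and $q(\theta)=\exp(\theta^\top\Sigma_0\theta/2)$, set

$$\chi(\theta)=q(\theta)\,\frac{a(A^\top\lambda+C^\top s)}{a(\lambda)\,b(s)}. \tag{13}$$

**Positivity:** The numerator in (13) equals $\rho\,a(\lambda)+\rho'b(s)+\rho'+\epsilon\theta^\top\Xi\theta$. Hence

$$\chi=\rho\,\frac qb+\rho'\,\frac qa+\frac{(\rho'+\epsilon\theta^\top\Xi\theta)\,q}{ab}.$$

The function $1/a$ is the transform of $\sqrt{2\epsilon X}\,Y$, with $X$ standard exponential and $Y\sim\mathcal N(0,S)$ independent. The same holds for $1/b$ with $kI$ in place of $S$.

Let $f_0$ be the $\mathcal N(0,\Sigma_0)$ density. Integrating by parts twice shows that $(\rho'+\epsilon\theta^\top\Xi\theta)q$ is the transform of

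$$f_0(v)\Big[\rho'-\epsilon\operatorname{Tr}(\Xi\Sigma_0^{-1})+\epsilon\,v^\top\Sigma_0^{-1}\Xi\Sigma_0^{-1}v\Big].$$

This is nonnegative for small $\epsilon$. Since $\chi(0)=1$, (13) is the transform of a probability law. Expanding (13) to second order gives mean zero and covariance $\Sigma'$. Exponential moments are finite up to order $c/\sqrt\epsilon$, which exceeds $r$ for small $\epsilon$.

**Innovations:** We work on imaginary arguments. The product $\varphi(\lambda)=\prod_{j\ge0}\chi((A^\top)^j\lambda,0)$ telescopes to $\exp(q_1(\lambda))/a(\lambda)$, for a quadratic form $q_1$. By (6),

$$Z_1(\lambda,s)=\frac{\exp(q_2(\lambda,s))}{a(\lambda)b(s)}$$

for a quadratic form $q_2$. The mixed term of $q_2$ is $\lambda^\top\mathbb E[\delta_{t+1}e_t^\top]s=0$. Thus $W\equiv0$, and the innovations are i.i.d. by (7).

Because of the factor $1/a$, the vector $\delta_t$ is not Gaussian. Hence neither is $\eta_t$. $\blacksquare$

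**Verification of Example 1:** Direct computation gives $\operatorname{Var}\eta_t=3/4$, $\operatorname{Var}z_t=3$ and $\operatorname{Cov}(\eta_t,z_t)=-1/2$. These yield the stated $\Sigma$, $P$ and $F$. Before centering,

$$\chi(\lambda,s)=\frac{1}{2(1-\lambda)}+\frac1{2(1-2s)}=\frac{1-\lambda/2-s}{(1-\lambda)(1-2s)}.$$

Telescoping gives $\varphi=1/(1-\lambda)$ and $Z_1=1/((1-\lambda)(1-2s))$. So $W\equiv0$, and centering preserves this.

### B.3 Proof of Theorem 3

Gaussian white innovations are independent, which proves one direction. For the other, assume $\Delta=0$. By (3), $A$ is invertible. Since $P\succeq\Sigma_\eta\succ0$, the gain $F=\bar APC^\top\Sigma_e^{-1}$ has full column rank.

Let $\Psi_w,\Psi_z,\Psi_\delta,\Psi_e$ be the logarithms of the characteristic functions. They are $C^2$ near the origin. Lemma 8 with $\ell=1$ and $s=r+F^\top\lambda$ gives, for small real $\lambda,r$,

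$$\Psi_w(\lambda)+\Psi_z(r)+\Psi_\delta(\bar A^\top\lambda+C^\top r)=\Psi_\delta(\lambda)+\Psi_e(r+F^\top\lambda).$$

Differentiate once in $\lambda$ and once in $r$, and return to the variable $s$:

$$\bar A\,\nabla^2\Psi_\delta(A^\top\lambda+C^\top s)\,C^\top=F\,\nabla^2\Psi_e(s).$$

Choosing $\lambda=-A^{-\top}C^\top s$ makes the left side constant. Hence $\Psi_e$ is quadratic near the origin.

By (7), the characteristic function of $(e_0,\dots,e_n)$ agrees with a Gaussian one near the origin. The vector therefore has Gaussian moments and is Gaussian. By (4), it is the sum of

$$(z_0,\ C\eta_0,\ CA\eta_0,\ \dots,\ CA^{n-1}\eta_0)$$

and an independent vector. Cramér's theorem and observability show that $(\eta_0,z_0)$ is Gaussian. So is $(w_0,z_0)$. $\blacksquare$

## C Proof of Theorem 4

### C.1 Lower Bound

Constants here depend only on $(\bar A,C,\Sigma,\kappa)$. Put $\epsilon=\sqrt{\Delta_{2n}}$. Call an entire function $f$ *tame* if $\|f(\theta)\|\le\exp(K(1+\|\theta\|^2))$. Call it *small* if $\|f(\theta)\|\le\epsilon\exp(K(1+\|\theta\|^2))$.

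By sub-Gaussianity, $\chi$, $\varphi$, $\gamma$, $U_\ell$ and $Z_\ell$ are tame for $\ell\le n+1$. A tame function times a small one is small. Conversely, suppose that $f$ is entire, $g$ is tame with $g(0)=1$, and $fg$ is small. Lemma 9(i), applied on the lines $\tau\mapsto\tau\theta$, shows that $f$ is small.

**Step 1: $D$ is small.** By Lemma 7 and (8), the function $U_n(0,\mathbf s)^2A^nD(\mathcal L\mathbf s,s_n)$ is small. Divide by $U_n^2$, multiply by $A^{-n}$, and substitute $\mathbf s=\mathcal L^\dagger\lambda$.

**Step 2: $W$ is small.** Fix $(\lambda,s)$, and put $f(\tau)=W(\tau\lambda,s)$ and $g(\tau)=\varphi(\tau\lambda)$. Then $f(0)=0$ and $gf'-fg'=\lambda^\top D(\tau\lambda,s)$. Lemma 9(ii) gives the claim. By (7) and induction, the function

$$Z_n(\lambda,\mathbf s)-\varphi(\lambda)\prod_{k<n}\gamma(s_k) \tag{14}$$

is small as well.

**Step 3: Zeros are far from the origin.** Let $\varphi(\alpha)=0$. Then $Z_n$ vanishes on the line (11), and $\|\lambda^*\|+\|\mathbf s^*\|\le K\|\alpha\|$. Put

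$$f(\tau)=\varphi((1-\tau)\lambda^*),\qquad g(\tau)=\prod_{k<n}\gamma(\tau s_k^*).$$

By (14), $|fg|\le\epsilon\exp(K(1+\|\alpha\|^2))$ for $|\tau|\le2$. Since $f(1)=g(0)=1$, Lemma 9(i) gives

$$1\le\epsilon\exp\big(K(1+\|\alpha\|^2)\big). \tag{15}$$

**Step 4: There is a zero within distance $K/d$.** Suppose $\varphi$ has no zero in the ball of radius $r\ge1$. By (12), neither has $\chi(\cdot,0)$. Fix a real unit vector $v$, and let $\sigma^2=v^\top\Sigma_\eta v\ge c$. On $|\tau|\le r$, the function

$$\psi(\tau)=\log\chi(\tau v,0)=\frac{\sigma^2\tau^2}2+\sum_{j\ge3}b_j\tau^j$$

has real part at most $Kr^2$. Carathéodory's inequality gives $|b_j|\le2Kr^{2-j}$. Hence, for real $|\tau|\le r/2$,

$$|\psi(i\tau)+\sigma^2\tau^2/2|\le4K|\tau|^3/r.$$

For $|\tau|\le cr$ the right side is at most $\sigma^2\tau^2/4$, and so

$$\big|\chi(i\tau v,0)-\exp(-\sigma^2\tau^2/2)\big|\le\frac{4K|\tau|^3}{r}\exp(-\sigma^2\tau^2/4).$$

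Esseen's inequality on $[-cr,cr]$ now yields $d\le K/r$.

It follows that $\varphi$ has a zero with $\|\alpha\|\le K/d$. Inserting this in (15) and using $d\le1$ gives $\Delta_{2n}\ge\exp(-K/d^2)$. $\blacksquare$

### C.2 Optimality

**Averaging:** Take the vector $(\eta,z)$ of Example 1, add an independent centered Gaussian vector with the same covariance, and divide by $\sqrt2$. Let $\mathbb Q_N$ be the law of the sum of $N$ independent copies of the result, divided by $\sqrt N$. The covariance is unchanged. Under $\mathbb Q_N$ the innovations are i.i.d., being sums of independent i.i.d. sequences.

The first coordinate of each summand has a density and a nonzero third moment; in Example 1, $\mathbb E\eta_t^3=7/4$. By the Edgeworth expansion, the distance $d$ under $\mathbb Q_N$ is asymptotic to $c/\sqrt N$.

**Truncation:** Let $\mathcal B=\{v:\|v\|\le\sqrt N\}$. Bernstein's inequality gives $\mathbb Q_N(\|v\|>r)\le4\exp(-cr^2)$ for $r\le\sqrt N$. Fourth moments are bounded, so restricting to $\mathcal B$ changes the moments of order at most two by $O(\exp(-cN))$.

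The Gram matrix of the monomials of degree at most two under $1_{\mathcal B}\mathbb Q_N$ converges to its Gaussian counterpart, which is positive definite. Hence there is a quadratic polynomial $p_N$, with coefficients $O(\exp(-cN))$, such that

$$\mathbb P_N=(1+p_N)\,1_{\mathcal B}\,\mathbb Q_N$$

has the same moments of order at most two as $\mathbb Q_N$.

For large $N$, and after decreasing $c$, we have $0\le d\mathbb P_N/d\mathbb Q_N\le1+\exp(-cN)$. So $\mathbb P_N$ is a centered probability law with the required covariance, and it is sub-Gaussian uniformly in $N$. Its total variation distance and its relative entropy with respect to $\mathbb Q_N$ are at most $\exp(-cN)$. In particular, $d\sim c/\sqrt N$ under $\mathbb P_N$ too.

**The gap:** Under noise law $\mathbb P_N$, the variable $\delta_0$ has a bounded density with compact support. Under $\mathbb Q_N$ it has a positive continuous density. The relative entropy $H_N$ of the first law with respect to the second is therefore finite.

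The vector $(e_0,\dots,e_{T-1})$ is a function of $\delta_0$ and $T$ noise vectors. Let $\pi_N$ be the law of one innovation under $\mathbb Q_N$. Data processing and the chain rule give, with expectations under $\mathbb P_N$,

$$\sum_{t<T}\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(e_t\mid e_0,\dots,e_{t-1})\,\big\|\,\pi_N\big)\le H_N+T\exp(-cN).$$

The log moment generating function of $\pi_N$ is at most $Ks^2$ for $|s|\le c\sqrt N$. Let $m_t=\mathbb E[e_t\mid e_0,\dots,e_{t-1}]$. By (4), $|m_t|\le3\sqrt N$.

By the variational formula for relative entropy, each conditional relative entropy above is at least $sm_t-Ks^2$. Taking $s$ to be a small fixed multiple of $m_t$ makes this at least $cm_t^2$. Since $\mathbb Em_t^2=\Delta_t\uparrow\Delta$, dividing by $T$ and letting $T\to\infty$ gives

$$\Delta\le K\exp(-cN)\le\exp(-c'/d^2)$$

for large $N$. $\blacksquare$

## D Proof of Theorem 5

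**Choice of controller:** Let $Y=(e_{t-1},\dots,e_{t-\ell})$. Suppose $\mathbb E[e_t\operatorname{sat}(b+MY)]=0$ for all $b$ and all row vectors $M$. Scale $(b,M)$ to infinity and use $\mathbb Ee_t=0$. For each $M$, this gives $\mathbb E[e_t1\{MY>-b\}]=0$ for all but countably many $b$.

Thus every one-dimensional projection of the vector measure $\mathbb E[e_t1\{Y\in\cdot\}]$ vanishes. So does its Fourier transform, which contradicts $\Delta_\ell>0$. We can therefore choose (5) so that

$$\beta:=\mathbb E[e_tg_{t-1}]\ne0.$$

**Concentration:** We have $x_{t+1}=\bar Ax_t+Bu_t+Fe_t$. Both $A$ and $\bar A$ are stable, and the saturation is Lipschitz. Hence, for some $\rho<1$, resampling $(w_j,z_j,\zeta_j)$ changes $(u_t,y_t,e_t)$ by at most $K\rho^{t-j}$ in $L^4$ for $t\ge j$, and not at all for $t<j$. The trajectory is also within $K\rho^t$ in $L^4$ of a centered stationary process, whose autocovariances decay geometrically.

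Consider any entry of $\sum_t\phi_t\phi_t^\top$ or $\sum_te_t\phi_t^\top$. Resampling at time $j$ changes it in $L^2$ by at most $K$ if $0\le j\le T$, and by at most $K\rho^{|j|}$ if $j<0$. By the Efron–Stein inequality its variance is $O(T)$, uniformly over entries.

Let $\Gamma_h$ be the stationary covariance of $\phi_t$. The entries of $\mathbb EV_T/T-\Gamma_h$ are $O(h/T)$, and $h=O(\log T)$. Therefore $\|V_T/T-\Gamma_h\|_F\to0$ in probability.

**Persistence of excitation:** Normalize spectral densities so that white noise has density equal to its covariance. The spectral density of $(u_t,e_t)$ is $S(\omega)+\operatorname{diag}(\sigma_u^2I,0)$. Here $S(\omega)\succeq0$ is continuous and has lower right block $\Sigma_e\succ0$. The sum is therefore positive definite at every frequency.

The filter from $(u,e)$ to $(u,y)$ is stable because $\bar A$ is, and its inverse is stable because $A$ is. So the spectral density of $(u_t,y_t)$ is bounded above and below, and $cI\preceq\Gamma_h\preceq KI$ for all $h$. With probability tending to one,

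$$cT\,I\preceq V_T\preceq KT\,I. \tag{16}$$

**Bias:** The normal equations read

$$(\widehat{\mathcal G}_T-\mathcal G)\frac{V_T}T=\frac1T\sum_{t=h}^T(e_t+CA^hx_{t-h})\phi_t^\top-\frac{\lambda_{\rm reg}}T\mathcal G. \tag{17}$$

The column on the right that corresponds to the first coordinate of $u_{t-1}$ converges in probability to $\beta$. By (16), $\|\widehat{\mathcal G}_T-\mathcal G\|_F\ge\|\beta\|/(2K)$ with probability tending to one.

Without saturation, the concentration argument and (16) are unchanged. Now $\phi_t$ is linear in past innovations and dither, so $\mathbb E[e_t\phi_t^\top]=0$. The right side of (17) has $O(h)$ entries, each with mean square $O(1/T)$. This gives the stated rate. $\blacksquare$

## E Proof of Theorem 6

Let $p_t=\bar A\xi_t+w_t$. Then $\xi_{t+1}=p_t+Bu_t$ and $p_t=Ax_t+Fy_t+\delta_{t+1}$. Completing the square gives

$$\|u_t\|_R^2+\|\xi_{t+1}\|_{\mathbf P}^2=\|u_t+K_\star p_t\|_H^2+\|p_t\|_{\bar{\mathbf P}}^2 .$$

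Under a causal policy, $(w_t,z_t)$ is independent of $\xi_t$. Put $J_0=\operatorname{Tr}(\bar{\mathbf P}\Sigma_w)+\operatorname{Tr}(Q\Sigma_z)$. The Riccati equation then yields

$$\mathbb Ec_t+\mathbb E\|\xi_{t+1}\|_{\mathbf P}^2-\mathbb E\|\xi_t\|_{\mathbf P}^2=J_0+\mathbb E\|u_t-u_t^{\rm lin}+K_\star\delta_{t+1}\|_H^2. \tag{18}$$

The state has bounded second moments, so the telescoping terms do not affect the average cost. In particular, $J_\star=J_0+\mathbb E\|K_\star\delta_t\|_H^2$.

The difference $u_t-u_t^{\rm lin}$ is a function of $e_0,\dots,e_t$ and of independent randomness. So the right side of (18) is minimized, for every $t$, by

$$u_t=u_t^{\rm lin}-K_\star\mathbb E[\delta_{t+1}\mid e_0,\dots,e_t].$$

This policy is admissible because $\bar A-BK_\star\bar A$ is stable. Let $\mu_t=\mathbb E[\delta_t\mid e_{t-1},e_{t-2},\dots]$. Orthogonality, stationarity and martingale convergence give

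$$J_\star-J_{\rm opt}=\mathbb E\|K_\star\mu_t\|_H^2,\qquad\Delta=\mathbb E\|C\mu_t\|^2 .$$

By (4), $\mathbb E[\mu_{t+j}\mid e_{t-1},e_{t-2},\dots]=A^j\mu_t$. Hence $\mathbb E\|LA^j\mu_t\|^2\le\mathbb E\|L\mu_t\|^2$ for every matrix $L$. If $(A,L)$ is observable, summing over $j<n$ gives

$$c\,\mathbb E\|\mu_t\|^2\le\mathbb E\|L\mu_t\|^2\le K\,\mathbb E\|\mu_t\|^2,$$

and the second inequality holds for every $L$. Apply this with $L=C$ and with $L=H^{1/2}K_\star$. $\blacksquare$

## F Technical Lemmas and Theorems

**Lemma 9.** *Let $f,g$ be entire functions of one variable, with $g(0)=1$ and $|g|\le\exp(L)$ on $|\tau|\le8$. Suppose that one of the following holds.*

- *(i) $|fg|\le b$ on $|\tau|\le2$.*
- *(ii) $f(0)=0$ and $|gf'-fg'|\le b$ on $|\tau|\le2$.*

*Then $|f(1)|\le2b\exp(19L)$.*

*Proof.* By Jensen's formula, $g$ has $J\le L/\log2$ zeros $a_j$ in $|\tau|\le4$, counted with multiplicity. Write $g=g_1\prod_j(1-\tau/a_j)$. Each factor in the product has modulus at least one on $|\tau|=8$. So $|g_1|\le\exp(L)$ on that disc. Harnack's inequality for $L-\log|g_1|$ on $|\tau|\le4$ gives $\log|g_1|\ge-2L$ on $|\tau|\le2$.

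Define

$$\omega(\vartheta)=\sup_{0\le r\le2}\log\frac1{|g(re^{i\vartheta})|}\ge0 .$$

We have $|1-re^{i\vartheta}/a_j|\ge|\sin(\vartheta-\arg a_j)|$, and $-\log|\sin|$ has mean $\log2$ over the circle. So the mean of $\omega$ is at most $2L+J\log2\le3L$.

In case (i), $|f(2e^{i\vartheta})|\le b\exp(\omega(\vartheta))$. In case (ii), integrating $(f/g)'$ along the radius gives, for almost every $\vartheta$,

$$|f(2e^{i\vartheta})|\le2b\exp\big(L+2\omega(\vartheta)\big).$$

This bound therefore holds in both cases. The function $\log|f|$ is subharmonic, and the Poisson kernel of the disc $|\tau|\le2$ at the point $1$ has mean one and is at most $3$. Hence $\log|f(1)|\le\log(2b)+L+18L$. $\blacksquare$

We also use the following classical results. The last three are in Feller (1971, Chapters XV and XVI).

**Carathéodory's inequality.** If $\psi(\tau)=\sum_{j\ge1}b_j\tau^j$ is analytic with $\operatorname{Re}\psi\le L$ on $|\tau|<r$, then $|b_j|\le2Lr^{-j}$.

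**Cramér's theorem.** If a sum of two independent random variables is Gaussian, then both are Gaussian. Taking linear functionals extends this to vectors.

**Esseen's inequality.** Let two centered laws on $\mathbb R$ have characteristic functions $f_1,f_2$, and let the second have a density bounded by $b$. For every $r>0$, their distribution functions differ by at most

$$\frac1\pi\int_{-r}^r\frac{|f_1(\tau)-f_2(\tau)|}{|\tau|}\,d\tau+\frac{24b}{\pi r}.$$

**Edgeworth expansion.** Consider $N$ i.i.d. non-lattice variables with mean zero, variance one and finite third moment $m_3$. Their sum divided by $\sqrt N$ has distribution function

$$\Phi(x)+\frac{m_3}{6\sqrt N}(1-x^2)\Phi'(x)+o(N^{-1/2}),$$

uniformly in $x$, where $\Phi$ is the standard normal distribution function.
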